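# Controlling coordination games on random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many players must be controlled to move the majority game on a planar random geometric graph from one consensus to the other. For $n$ expected players on a torus and mean degree $d$ between a large constant and $n/100$, the answer is $nd^{-2/3}+\sqrt{nd}$ with high probability, up to powers of $\log d$. The lower bound holds for every placement of the controlled players. For $n^\varepsilon\le d\le n^{3/7-\varepsilon}$, we also show that the adoption threshold below which $O(d^{5/3})$ players suffice is $1/2-d^{-2/3+o(1)}$.

**Keywords:** Coordination games, Control set, Resilience, Random geometric graphs, Pinning

## 1. Introduction

Players scattered in the plane follow the majority of those nearby, and all of them currently play $0$. How many must be forced to $1$ before best responses carry everybody else along?

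Durand, Como and Fagnani (2019) call a set with this effect a sufficient control set, and propose its minimum size as a measure of resilience. They prove that half of the players always suffice, observe linear growth on Erdős–Rényi graphs, and ask which other families are resilient and for what topological reason. Linear growth on Erdős–Rényi graphs is known (Chang and Lyuu, 2011), while the general problem is hard to approximate (Chen, 2009). On large grids, a negligible fraction of the players is enough (Como et al., 2022).

We answer the question for the standard random spatial network. Its bottlenecks give only the lower bound $\sqrt{nd}$, and a parity argument gives $n/d$. Sweeping the plane with a straight front costs a fraction $d^{-1/2}$ of the players. We prove that the optimum is $nd^{-2/3}+\sqrt{nd}$, up to powers of $\log d$. Spatial networks of large bounded degree are therefore linearly resilient, although they have no expansion. Moreover, resilience is not monotone in the degree: it falls to $n^{5/7+o(1)}$ near $d=n^{3/7}$ and then rises.

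The exponent has a heuristic explanation, borrowed from the collective pinning theory of Larkin (1970). Along a straight front of length $b$, density fluctuations give the players an average bias $\sqrt{d/b}$ towards one action. Bending the front by one interaction radius produces a bias $d/b^2$. The two balance at $b=d^{1/3}$, where the bias is a fraction $d^{-2/3}$ of the degree.

Rigorous pinning results such as Dirr et al. (2009) and Courte et al. (2021) concern continuum interfaces pushed by a uniform force. Our controller sees the graph and can concentrate its effort anywhere, and the converted set can have any shape. Most of the work lies in showing that this freedom gains only logarithmic factors.

Contagion thresholds near $1/2$ go back to Morris (2000). On random geometric graphs, Bradonjić and Saniee (2014) study random seeds. Falgas-Ravry and Sarkar (2021) find the first-order threshold for a local outbreak to spread when $d$ is of order $\log n$. Bierwirth and Lengler (2026) study stable opinion boundaries in inhomogeneous spatial networks. None of these works determines the size of an optimal control set.

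Section 2 states the results, and Section 3 constructs control sets. Section 4 turns a cheap control set into a nested family of nearly minimal cuts. Section 5 shows that the graph contains traps that such a family must jump over, and Section 6 counts the jumps. Section 7 concludes.

### 1.1 Notation

A region is identified with the set of nodes in it. We write $e(S,T)$ for the number of edges between $S$ and $T$, and $\operatorname{cut}(S)=e(S,S^c)$. A *frame* is a system of orthonormal coordinates $(y,z)$, and $z$ is called the height. The letters $c,C$ denote positive absolute constants that may change from line to line.

The intensity $\lambda$ is always larger than a suitable absolute constant, and $o(\cdot)$ refers to $\lambda\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/\lambda$. We put
$$L=\lambda^{1/3},\qquad M=(\log\lambda)^2 .$$

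## 2. Controlled majority dynamics on geometric graphs

The nodes of $\mathcal G$ form a Poisson process of intensity $\lambda$ on a square torus of side $\Lambda$. Two nodes are adjacent if their distance is at most $1$. Put $n=\lambda\Lambda^2$ and $d=\pi\lambda$.

In the coordination game with threshold $q$, action $1$ is a best response when at least a fraction $q$ of the neighbors play it. The majority game is $q=1/2$.

**Definition 1.** A set $\mathcal C$ is a *sufficient control set* if the remaining nodes can be ordered so that each has at least a fraction $q$ of its neighbors in $\mathcal C$ or earlier in the order. The minimum size of such a set is $m_q(\mathcal G)$.

Such an order is a monotone crusade. It exists exactly when asynchronous best response, with $\mathcal C$ held at $1$, reaches the all-$1$ configuration almost surely (Durand et al., 2019; Como et al., 2022).

**Theorem 2.** There is $d_0$ such that, with probability tending to one as $n\to\infty$, uniformly for $d_0\le d\le n/100$,
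$$c\left(\frac{nd^{-2/3}}{(\log d)^{640}}+\sqrt{nd}\right)\le m_{1/2}(\mathcal G)\le C\left(nd^{-2/3}(\log d)^8+\sqrt{nd}\right).$$

**Theorem 3.** Fix $\varepsilon>0$ and let $n^\varepsilon\le d\le n^{3/7-\varepsilon}$. With probability tending to one:

1. if $q\ge \frac12-d^{-2/3}(\log d)^{-641}$, then $m_q(\mathcal G)\ge c\,nd^{-2/3}(\log d)^{-640}$;
2. if $q\le \frac12-d^{-2/3}(\log d)^{9}$, then every annulus with radii $L^2$ and $L^2+1$ is a sufficient control set, so $m_q(\mathcal G)\le Cd^{5/3}$.

We first collect the estimates on the point process. In a given frame, let $\xi(x)$ be the number of nodes within distance $1$ of $x$ that lie below $x$, minus the number that lie above. Equal heights are ordered by $y$.

A disk of radius at most $\lambda$ is *regular* if the following hold in every frame, for all sets in it at distance at least $2$ from its boundary.

- **(R1)** If $A$ is a Boolean combination of at most ten half-planes and disks of radius at most $\lambda$, then $A$ contains $\lambda|A|\pm M(1+\sqrt{\lambda|A|})$ nodes.
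- **(R2)** For intervals $I$ with $|I|\ge1$,
$$\Big|\int_I\xi(y,z)\,dy\Big|\le M\sqrt{\lambda|I|},\qquad \Big|\int_I\big(\xi(y,z)-\xi(y,z')\big)dy\Big|\le M\big(|I|+\sqrt{\lambda|I||z-z'|}\big).$$
- **(R3)** For rectangles $I\times J$ with $|I|\ge1/4$ and $|J|\le\lambda^{1/10}$,
$$\Big|\sum_{v\in I\times J}\xi(v)\Big|\le M\lambda^{3/2}\sqrt{|I|}\,\min(|J|,1)+\lambda^{5/4}|I|.$$

By (R1), degrees in a regular disk are $(\pi+o(1))\lambda$, and
$$|\xi(x)|\le CM\sqrt\lambda,\qquad |\xi(x)-\xi(x')|\le CM\big(1+\sqrt{\lambda|x-x'|}\big).\tag{1}$$

**Lemma 4.** A given disk is regular w.o.p.

*Proof.* For fixed parameters, (R1) and (R2) follow from Bernstein's inequality, with failure probability $e^{-cM}$. Indeed, the integrals in (R2) are sums over the nodes of bounded functions of mean zero. Their squared $L^2$ norms are at most $C|I|$ and $C|I||z-z'|$.

The sum in (R3) equals $\lambda\int_{I\times J}\xi$ plus a double Poisson integral with a bounded kernel of range $1$. The first term is a sum over the nodes of a mean-zero function bounded by $C\lambda\min(|J|,1)$. By vertical symmetry, this function vanishes at heights more than $1$ from both ends of $J$. Its support thus has area $O(|I|)$, and Bernstein's inequality applies.

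For the second term, split the rectangle into $O(|I|\lambda^{1/10})$ pieces of bounded diameter. The $p$-th moment of the integral over one piece is a sum over partitions of $2p$ variables into blocks of size at least two (Last and Penrose, 2017, Chapter 12). It is therefore $O_p(\lambda^p)$, and each piece contributes at most $\lambda^{1.1}$ w.o.p.

These bounds also hold with halved right-hand sides, simultaneously over a parameter net of mesh $\lambda^{-10}$. Moving to the nearest net point affects only nodes in a polynomial family of sets of area at most $\lambda^{-2}$. W.o.p. each of these has at most $\log\lambda$ nodes. Counts and values of $\xi$ thus change by $o(M)$, which is absorbed. ∎

We shall bound three exceptional quantities: the number of nodes with irregular surroundings, the sum of the degrees exceeding $4\lambda$, and the number of bad windows in Section 6. Each is a sum of local terms with overwhelmingly small mean, and with second moments and dependence range polynomial in $\lambda$. Markov's and Chebyshev's inequalities give the required bounds with failure probability $\min(\lambda^{-10},\lambda^{C}/n)$. This tends to zero uniformly as $n\to\infty$.

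## 3. Bent fronts and small control sets

The idea is to bend the front so that its curvature cancels the fluctuation $\xi$. The bending solves a linear equation.

**Lemma 5.** For Lipschitz $f$ supported in a given compact interval, there is $u$ with $u(0)=0$ and
$$-2\int_{-1}^1\big(u(y+s)-u(y)\big)ds=f(y),\qquad \operatorname{Lip}u\le C\Big(\operatorname{Lip}f+\sup_I\Big|\int_If\Big|\Big).$$
The map $f\mapsto u$ is continuous for locally uniform convergence.

*Proof.* With $k=\frac12\mathbb 1_{[-1,1]}$, the equation reads $4(u-k*u)=f$. The function $w^2\hat k(w)^4/(1-\hat k(w))$ is smooth, and it and all its derivatives are $O(w^{-2})$. It is therefore the Fourier transform of a rapidly decaying function $\varphi$, and $\varphi-k*\varphi=-(k^{*4})''$. Take $F$ with $F''=f$ that vanishes near $-\infty$, and put
$$4u=f+k*f+k^{*2}*f+k^{*3}*f-\varphi*F+\text{const}.$$
This solves the equation, and the remaining claims follow from the formula. ∎

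**Proposition 6.** Suppose the disk of radius $10L$ about the origin of a frame is regular. Let $U$ be a set of nodes that contains the origin and has no node with $|y|,|z|\le L$ and $z<-y^2/L^2$. Then some $v\in U$ has at most $M^4L$ more neighbors in $U$ than outside $U$.

*Proof.* Put $\alpha=M^4/L$, so that $\sqrt{\lambda\alpha}=M^2L$. Let $\mathcal L$ be the compact convex set of $\alpha$-Lipschitz functions $h:[-L,L]\to[-M^4,M^4]$. Let $\tilde\xi$ be the moving average of $\xi$ over squares of side $1/L$. It satisfies (R2). By (1), $|\tilde\xi-\xi|\le CML$ and $\operatorname{Lip}\tilde\xi\le CML^2$.

*Two uniform estimates.* For $h\in\mathcal L$ and any interval $I\subseteq[-L,L]$,
$$\Big|\int_I\tilde\xi(y,h(y))\,dy\Big|\le CM^{7/2}L^2.\tag{2}$$
To see this, halve $I$ repeatedly down to unit length, approximating $h$ on each piece by its value at the left endpoint. By (R2), the first approximation contributes at most $ML^2$. Each of the $O(\log\lambda)$ refinements contributes at most $CML\sqrt{\lambda\alpha}$. By (1), so does the remainder.

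Next let $x=(y,h(y))$ with $|y|\le L/2$. Among the nodes within distance $1$ of $x$, the number strictly below the graph of $h$ minus the number of the others is
$$\xi(x)+2\lambda\int_{-1}^1\big(h(y+s)-h(y)\big)ds+O(M^{7/2}L).\tag{3}$$
Indeed, this difference is $\xi(x)$ plus twice a signed count of the nodes between the graph and the horizontal line through $x$. Replacing the unit disk by the strip of width $2$ affects an area $O(\alpha^3)$, which is negligible.

To estimate the signed count, approximate $h$ by dyadic staircases down to step width $s_0=(\lambda\alpha)^{-1/2}$. At width $s$ there are $O(1/s)$ rectangles of height at most $\alpha s$. By (R1), their counts have total error at most $CM\sqrt{\lambda\alpha}$. The remainder is covered by $O(1/s_0)$ rectangles of area $O(1/\lambda)$. Summing over the scales gives (3).

*A front touching $U$.* Given $h\in\mathcal L$, put $f(y)=\tilde\xi(y,h(y))/\lambda$, and extend $f$ linearly to zero over unit intervals. Lemma 5 and (2) give $u$ with $\operatorname{Lip}u\le CM^{7/2}/L\le\alpha/100$. Put $\kappa=\alpha/(4L)$ and
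$$t=\min\{z_v-u(y_v)+\kappa y_v^2:\ v\in U,\ |y_v|,|z_v|\le L\},\qquad \Psi(h)(y)=t+u(y)-\kappa y^2 .$$
The origin gives $t\le0$. A minimizing node $v$ has $z_v\ge-\kappa y_v^2/2$, so $|y_v|\le L/10$ and $t\ge-\alpha L/100$. Hence $\Psi$ maps $\mathcal L$ continuously into itself, and Schauder's theorem gives a fixed point $h$.

The minimizing node $v$ lies on the graph of $h$, and its neighbors strictly below the graph are outside $U$. At $v$, expression (3) equals
$$\xi(v)-\tilde\xi(v)-\tfrac43\lambda\kappa+O(M^{7/2}L)\ge-M^4L.\qquad∎$$

*Proof of the upper bound in Theorem 2.* Open the torus into a square, and extend the point process independently to the plane. Let $\mathcal C_0$ consist of the nodes within distance $1$ of the boundary, together with those in unit cells whose surrounding disk of radius $11L$ is irregular. With high probability, $|\mathcal C_0|\le C\lambda\Lambda+n/\lambda$.

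Proposition 6 applies to every nonempty set disjoint from $\mathcal C_0$, with the origin at its lowest node. Removing one node at a time, we obtain an order, beginning with $\mathcal C_0$, in which every other node has at most $M^4L$ more later neighbors than earlier ones.

Now add each node to the control set independently with probability $4M^4L/\lambda$. A node outside $\mathcal C_0$ whose later neighbors are a majority has at least $\lambda$ of them. Except with probability $e^{-L}$, at least $M^4L$ of these are added. Add also the nodes for which this fails. The resulting set is sufficient. Its expected size is at most $|\mathcal C_0|+CnM^4/L^2$, which is the required bound. ∎

When $d\ge n^\varepsilon$, there are with high probability no irregular cells and no failing nodes. Two strips and a uniformly random sample then suffice, so the controller need not know the edges.

*Proof of Theorem 3(2).* By a union bound, all disks of radius $10L$ are regular. Let $U$ be the set left unconverted by a maximal crusade from the annulus. Each of its nodes has more than $M^4L$ more neighbors in $U$ than outside.

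No edge jumps over the annulus, so the part of $U$ inside it has the same property. Proposition 6, applied at the lowest node of that part, shows that the part is empty. If $U\ne\emptyset$, apply the proposition at the node of $U$ closest to the center, with $z$ pointing outwards. This gives a contradiction. ∎

## 4. Monotone crusades and stable sets

For the rest of the paper, $K$ is the power of two in $[M^{40},2M^{40})$, and
$$\ell=KL,\qquad H=K^2,\qquad \rho=\ell^2,\qquad \mu=L/K^4,\qquad E=L^5 .$$

Given an order of all nodes, let $\beta_v$ be the number of earlier neighbors of $v$ minus the number of later ones. The sum $\sum_v|\beta_v|$ is the *imbalance* of the order (Biedl et al., 2005). We will bound it from below for every order.

**Definition 7.** A set $U$ is *stable* if $\operatorname{cut}(W)\ge\operatorname{cut}(U)-\mu|U\triangle W|$ for all $W$. A real function $g$ on the nodes is stable if all sets $\{g>t\}$ are stable. A node is *tied* if another node has the same value of $g$.

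The next lemma removes the controller's freedom to concentrate its effort. It uses total variation with an $L^1$ penalty, as in Chan and Esedoḡlu (2005).

**Lemma 8.** For every order there is a stable function with at most $\frac2\mu\sum_v|\beta_v|$ tied nodes.

*Proof.* Let $f(v)$ be the rank of $v$, and let $g$ minimize
$$\sum_{\{v,w\}\text{ edge}}|g(v)-g(w)|+\mu\sum_v|g(v)-f(v)|.$$
The optimality conditions give an antisymmetric $\sigma(v,w)\in[-1,1]$ on the edges, equal to $\operatorname{sign}(g(v)-g(w))$ when $g(v)\ne g(w)$. The sums $\beta'_v=\sum_w\sigma(v,w)$ satisfy $|\beta'_v|\le\mu$, and equal $-\mu\operatorname{sign}(g(v)-f(v))$ when $g(v)\neq f(v)$.

For every $W$ we have $\sum_W\beta'_v\le\operatorname{cut}(W)$, with equality for $W=\{g>t\}$. Hence $g$ is stable.

Let $A=\{g>f\}$. On an edge with $v\in A$ and $w\notin A$, we have $\sigma(v,w)\ge\operatorname{sign}(f(v)-f(w))$. Summing gives $-\mu|A|\ge\sum_A\beta_v$. The set $\{g<f\}$ is symmetric, so $\mu|\{g\ne f\}|\le\sum_v|\beta_v|$. Finally, each level set of $g$ has at most one node with $g=f$. ∎

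The remaining lemmas of this section take place inside a regular disk. The first adapts the usual density estimates for minimal surfaces (Caffarelli et al., 2010).

**Lemma 9.** Let $U$ be stable and $1\le r\le\rho$.

1. Every node has at least $\lambda$ neighbors on its own side of the cut.
2. A disk of radius $r$ meets at most $Cr$ unit cells containing an endpoint of a cut edge.
3. The disk of radius $r$ about a node outside $U$ has at least $c\lambda r^2$ nodes outside $U$.

*Proof.* Part 1 follows by moving a single node across the cut.

For part 2, use squares of side $1/4$, any two adjacent ones forming a clique. By part 1, near a cut edge there is a square where $U$ has density at least $c$, and a square where $U^c$ does. Following a chain of squares between them gives $c\lambda^2$ cut edges within distance $5$. On the other hand, add the concentric disk of radius $r+10$ to $U$. Stability and $\mu\rho=o(\lambda)$ show that this disk contained at most $C\lambda^2r$ cut edges.

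For part 3, let $T$ be any finite set, with density $u_Q$ in the square $Q$. Then
$$\operatorname{cut}(T)\ge c\lambda^2\Big(\sum_{Q\sim Q'}|u_Q-u_{Q'}|+\sum_Qu_Q(1-u_Q)\Big).$$
By the planar Sobolev inequality, the first sum is at least $c(\sum u_Q^2)^{1/2}$. Hence $\operatorname{cut}(T)\ge c\lambda^{3/2}\sqrt{|T|}$ when $|T|\ge\lambda$.

Take $T$ to be the nodes outside $U$ within distance $s$ of the given node, and put $V(s)=|T|$. Comparing $U$ with $U\cup T$ gives
$$\operatorname{cut}(T)\le C\lambda\big(V(s)-V(s-1)\big)+\mu V(s).$$
The last term is $o(\lambda^{3/2}\sqrt{V(s)})$. Thus $\sqrt{V(s)}-\sqrt{V(s-1)}\ge c\sqrt\lambda$, starting from $V(1)\ge\lambda$. ∎

Fix a frame and put $\Pi=\{z\le0\}$. An *inversion* of $S$ is an edge whose upper endpoint is in $S$ and whose lower endpoint is not. Let $\operatorname{inv}(S)$ be their number. A node is *misplaced* relative to a function $h$ if it belongs to exactly one of $S$ and $\{z\le h(y)\}$.

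**Lemma 10.** Let $S$ differ from $\Pi$ only in $I\times[-10H,10H]$, where $L\le b=|I|\le3\ell$. Then
$$|\operatorname{cut}(S)-\operatorname{cut}(\Pi)-2\operatorname{inv}(S)|\le\operatorname{inv}(S)+CM^2Eb/L.\tag{4}$$
If $\operatorname{cut}(S)-\operatorname{cut}(\Pi)=O(M^2Eb/L)$, then there is a function $h$, called a *profile* of $S$, with the following properties. It vanishes at distance more than $1$ from $I$, each vertical strip of width $1$ has $o(\lambda)$ misplaced nodes, and
$$|h(y)-h(y')|\le CM\sqrt{b(1+|y-y'|)}\,/L.\tag{5}$$

*Proof.* Counting each edge from both ends gives
$$\operatorname{cut}(S)-\operatorname{cut}(\Pi)=2\operatorname{inv}(S)-W,\qquad W=\sum_{S\setminus\Pi}\xi(v)-\sum_{\Pi\setminus S}\xi(v).$$
By (1), $|W|\le CM\lambda^{3/2}bH=o(\lambda^2)$. Put $k=\lfloor\lambda/8\rfloor$. Inequality (4) is immediate if $\operatorname{inv}(S)\ge k^2/4$, so assume the opposite.

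*The profile.* Divide the plane into columns of width $1/4$. Let $\iota_i$ count the inversions within the union of columns $i$ and $i+1$. List the nodes of this union with $|z|\le10H+2$ by height, in blocks of $k$. Two consecutive blocks form a clique.

If block $j$ has $o_j$ nodes outside $S$, then $\sum_jo_j(k-o_{j+1})\le\iota_i<k^2/4$. So there is $j^*$ with $o_j<k/2$ for $j<j^*$ and $o_j\ge k/2$ for $j\ge j^*$.

Choose a height $h_i$ in blocks $j^*-1,j^*$ that leaves equally many misplaced nodes of each kind in these two blocks. The square of this common number is at most $\iota_i$. The other blocks contain at most $2\iota_i/k$ misplaced nodes. Thus at most $3\sqrt{\iota_i}+2$ nodes are misplaced. Take $h_i=0$ if the union misses $I$, and let $h=h_i$ on column $i$.

Consecutive unions share a column. By (R1), $\lambda|h_i-h_{i+1}|\le C(\sqrt{\iota_i}+\sqrt{\iota_{i+1}}+M^2)$. Therefore
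$$\mathcal D:=\sum_i(h_i-h_{i+1})^2\le C\big(\operatorname{inv}(S)+M^4b\big)/\lambda^2.\tag{6}$$

*The bound on $W$.* Replacing $S$ by the subgraph of $h$ changes $W$ by at most
$$CM\sqrt\lambda\sum_i(\sqrt{\iota_i}+1)\le\tfrac12\operatorname{inv}(S)+CM^2\lambda b.$$
Group the columns dyadically, starting from groups of between $L$ and $2L$ columns. Approximate $h$ on each group by its first value. By (R3), the coarsest approximation contributes at most $CMEb/L$.

The refinement of a group of $s$ columns involves a rectangle whose squared height is at most $s$ times that group's share of $\mathcal D$. By (R3) and Cauchy–Schwarz, this scale contributes at most $CM\lambda^{3/2}\sqrt{sb\mathcal D}+C\lambda^{5/4}b$. Summing over $s\le2L$ and using (6) gives at most $\frac12\operatorname{inv}(S)+CM^2\lambda Lb$. Since $\lambda L=E/L$, this proves (4).

Under the additional hypothesis, (4) gives $\operatorname{inv}(S)\le CM^2L^4b=o(\lambda^2)$. The construction above therefore applies, and (6) yields (5). ∎

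Let $U$ contain the floor $[y_1-1,y_2+1]\times[-H-1,-H]$, and fix a cap $\bar z\in[0,H]$. For $y\in[y_1,y_2]$, the *post height* $p(y)$ is the largest $z\in[-H,\bar z]$ such that $U$ contains $[y-1,y+1]\times[-H,z)$. Post heights are almost concave.

**Lemma 11.** Let $L\le y_2-y_1\le2\ell$. Suppose that $\operatorname{cut}(U\cup T)\ge\operatorname{cut}(U)-2\mu|T|$ for all $T\subseteq(y_1+1,y_2-1)\times(-H,\bar z)$. Then on $[y_1,y_2]$, the function $p$ lies at most $CM(y_2-y_1)/L$ below the chord joining its endpoint values.

*Proof.* Let $\Pi'$ be the half-plane below the chord lowered by $1$. The slope of the chord is $o(1)$. Let $T$ be the nodes of $\Pi'\setminus U$ with $y_1-1\le y\le y_2+1$ and $z>-H$.

The two end posts confine $T$ to $(y_1+1,y_2-1)$. Every neighbor of $T$ in $\Pi'\setminus T$ belongs to $U$. Hence
$$\operatorname{cut}(\Pi'\setminus T)-\operatorname{cut}(\Pi')\le\operatorname{cut}(U)-\operatorname{cut}(U\cup T)\le2\mu|T|\le E(y_2-y_1)/L.$$
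Apply Lemma 10 to $\Pi'\setminus T$ in the frame of the chord. Its profile is bounded by $CM(y_2-y_1)/L$.

Each node of $T$ has at least $\lambda$ neighbors outside $U$, by the hypothesis for a single node. If the node were more than $2$ below both the profile and the boundary of $\Pi'$, all these neighbors would be in $T$ and misplaced. This is impossible. ∎

## 5. Gates and traps

Fix a frame and put $D=(-\ell+1,\ell-1)\times(-H,H)$. In this section, cuts count only edges with an endpoint in $D$. Regularity refers to the disk of radius $3\ell$ about the origin.

For $0<a<b\le K$, let $\mathcal S(a,b)$ be the family of sets that agree with $\Pi$ outside $D$ and, in the band $|y|\le L$, contain all nodes with $z\le a$ and none with $z>b$. Their boundaries must pass through a gate between heights $a$ and $b$. A point is *forced* if these rules prescribe the membership of a node placed there.

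**Lemma 12.** In a regular configuration, let $S$ minimize $\operatorname{cut}(S)+\theta|S\cap D|$ over $\mathcal S(a,b)$, where $\theta\in\{0,2\mu\}$. Then $S$ has a profile with
$$|h(y)-h(y')|\le CM\sqrt{K(1+|y-y'|)/L}.\tag{7}$$
At vertical distance more than $2$ from its graph, no node is misplaced, and the rule $z\le h(y)$ agrees with the constraints at all forced points.

*Proof.* Use as competitor the subgraph of a trapezoid of height $a$ and slope at most $2/L$. Both ends of each of its inversions are within $2/L$ of its boundary. It therefore has at most $C\ell(\lambda/L)^2=CEK$ inversions. Also $2\mu|D\cap\mathcal G|\le CE/K$. Lemma 10 now gives the profile.

An unforced node has $c\lambda$ neighbors on its own side, by minimality. A forced point is the corner of a quarter-disk of radius $1$ that is forced in the same way. In either case, a violation at distance more than $2$ from the graph would produce $c\lambda$ misplaced nodes. ∎

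Define
$$G=M^3,\qquad N=\Big\lfloor\frac{K^{3/4}}{4G}\Big\rfloor,\qquad Z=4GN,\qquad a_j=4Gj,\qquad \chi_j=\min_{S\in\mathcal S(a_j,a_j+2G)}\operatorname{cut}(S).$$
Raising the gate costs little. The proof combines concentration with a measure-preserving deformation, in the spirit of Dembin, Elboim, Hadas and Peled (2024).

**Lemma 13.** W.o.p., $\chi_{N+1}-\chi_1\le CM^2E\sqrt K$.

*Proof.* *Concentration.* Regard the configurations in squares of side $\lambda^{-1/2}$ as independent coordinates. Talagrand's (1995) inequality states that $\mathbb P(A)\,\mathbb P(d_A\ge x)\le e^{-x^2/4}$, where
$$d_A(\omega)=\sup_{\|\alpha\|_2=1}\ \inf_{\omega'\in A}\ \sum_{i:\,\omega_i\ne\omega_i'}\alpha_i .$$
Let $\omega,\omega'$ be regular, and take a minimizer for $\chi_j(\omega)$. Let $\Gamma$ be the $O(\lambda\ell)$ squares within distance $5$ of its profile over $|y|\le\ell+2$.

Transfer the minimizer to $\omega'$. Common nodes keep their side, new forced nodes obey the constraints, and other new nodes follow the profile. By Lemma 12, only new nodes in $\Gamma$ create cut edges. Thus $\chi_j(\omega')-\chi_j(\omega)$ is at most $CM\lambda$ times the number of squares of $\Gamma$ in which the configurations differ.

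Take $\alpha$ uniform on $\Gamma$, and note that $\lambda\sqrt{\lambda\ell}=E\sqrt K$. It follows that w.o.p. $\chi_j$ is within $M^2E\sqrt K$ of its median.

*Deformation.* Choose a smooth even function $s$ that equals $Z$ for $|y|\le2L$, vanishes for $|y|\ge\ell-L$, and is affine on $[3L,\ell-2L]$. We can arrange $|s^{(i)}|\le CZ/(\ell L^{i-1})$ for $i=1,2,3$. Let $\Phi$ be the time-one flow, on $|z|\le2H$, of
$$\dot y=-s'(y)z,\qquad \dot z=s(y)+\tfrac12s''(y)z^2 .$$
This field has zero divergence, so $\Phi\omega$ is again Poisson near $D$. The map $\Phi$ raises the band by $Z$ and fixes the two ends of $D$. It moves points horizontally by $o(1)$.

The symmetric gradient of the field is $O(|s''z|+|s'''|z^2)$. It is $o(1)$ everywhere and vanishes where $s$ is affine.

Let $S$ attain $\chi_1(\omega)$ for a regular $\omega$. By (7), its profile is $O(MK)$, which is much less than $H$. So $\Phi S$ is admissible for $\chi_{N+1}(\Phi\omega)$.

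New cut edges can arise only near the profile and within $5L$ of $y=0$ or $y=\pm\ell$. There, (7) gives $|h|\le CZ$, so distances of order one change by at most $\tau=CZ^2/(\ell L)$. Since $\lambda\tau\ge M^2$, (R1) bounds the number of new cut edges by
$$C\lambda L\cdot\lambda\tau\le CEZ^2/K\le CE\sqrt K.$$
Together with concentration, this compares the two medians and proves the lemma. ∎

The increments of $\chi_j$ are thus small on average. A slight increase of the local density can then reverse one of them, and this creates a trap. Perturbations of this kind appear in Aizenman and Wehr (1990) and in Dembin, Elboim and Peled (2024).

Put $F=[-\ell,\ell]\times[-H-1,0]$.

**Proposition 14.** W.o.p. there is $a\in[G,K/2]$ such that every stable set containing $F$ and $[-L,L]\times[0,a]$ also contains $[-4L,4L]\times[0,a+G/4]$.

*Proof.* For $j\le N$, let $B_j$ be a minimizer of $\operatorname{cut}(S)+2\mu|S\cap D|$ over $\mathcal S(a_j,a_{j+1}+2G)$. By submodularity there is a smallest minimizer, and we take that one. Call $j$ *successful* if $B_j$ contains $[-4L,4L]\times[0,a_j+G/4]$.

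*One success is enough.* Let $U$ be stable and contain $F$ and $[-L,L]\times[0,a_j]$. Put $T=(B_j\cap D)\setminus U$. No node of $T$ is forced, and all neighbors of $T$ in $B_j\setminus T$ lie in $U$. Hence
$$2\mu|T|\le\operatorname{cut}(B_j\setminus T)-\operatorname{cut}(B_j)\le\operatorname{cut}(U)-\operatorname{cut}(U\cup T)\le\mu|T|.$$
So $T$ is empty.

*Failure forces a low boundary.* Work in a regular configuration. Apply Lemma 11 to $B_j$ with cap $a_j+2G$. We have $p(0)\ge a_j$ and $p(\pm\ell)\ge0$. For $y\ge L$, the lemma on $[0,y]$ gives
$$a_j-p(y/2)\le\tfrac12\big(a_j-p(y)\big)+CMy/L.$$
Iterating from $y=\ell$, and doing the same on the left, gives $p(\pm8L)\ge a_j-CM\log K\ge a_j-M^2$.

Suppose $p(y_0)\ge a_j+G$ for some $|y_0|\le L$. The chords from $y_0$ to $\pm8L$ then give $p\ge a_j+G/3$ on $[-4L,4L]$, so $j$ is successful.

For unsuccessful $j$, Lemma 12 therefore places the profile of $B_j$ between $a_j-3$ and $a_j+G+3$ throughout the band. In particular, $B_j\in\mathcal S(a_j,a_j+2G)$.

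Put $X_j=\chi_{j+1}-\chi_j$ and $\delta=E/M^3$. Comparison with a minimizer for $\chi_{j+1}$ gives
$$\operatorname{cut}(B_j)\le\chi_{j+1}+CE/K\le\chi_{j+1}+\delta/10.\tag{8}$$
So failure implies $X_j\ge-\delta/10$.

*A small increment makes success likely.* The rectangles $Q_j=[-L/2,L/2]\times[a_j-G,a_j+2G]$ are disjoint. Let $\mathcal F_j$ be generated by the nodes outside $Q_1\cup\dots\cup Q_{j-1}$. In the problems with index at least $j$, these rectangles and their unit neighborhoods are forced into the set. Thus $X_j$ and the success of $j$ are $\mathcal F_j$-measurable.

Obtain $\omega'$ from $\omega$ by adding a Poisson process of intensity $\lambda'=L/M^2$ in $Q_j$. This leaves $\chi_{j+1}$ unchanged. Given $\mathcal F_{j+1}$, the laws of $\omega$ and $\omega'$ differ in total variation by at most
$$C\lambda'\sqrt{|Q_j|/\lambda}\le CM^{-1/2}.$$
W.o.p., every square of side $1/8$ in $Q_j$ receives between $c\lambda'$ and $C\lambda'$ new nodes.

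Suppose this holds, $\omega'$ is regular, and $j$ fails in $\omega'$. The profile of $B_j(\omega')$ crosses $Q_j$, so at least $cL\lambda'$ new nodes lie within $1/4$ of it. Each has $c\lambda$ old neighbors on either side of the cut. Deleting the new nodes therefore lowers the cut by at least $cE/M^2\ge2\delta$. It leaves a set admissible for $\chi_j(\omega)$. By (8), $X_j(\omega)\ge\delta$.

By Markov's inequality, w.o.p. the conditional probability of irregularity given $\mathcal F_{j+1}$ is at most $1/M$ for every $j$. Using the total variation bound for both regularity and success, we obtain w.o.p.
$$\mathbb P(j\text{ successful}\mid\mathcal F_{j+1})\ge\mathbb P(X_j<\delta\mid\mathcal F_{j+1})-o(1)\qquad\text{for all }j.$$
Apply Azuma's inequality in the order $j=N,\dots,1$. Since $N\ge M^{26}$, w.o.p. the number of successes is at least $|\{j:X_j<\delta\}|-N/2$.

If there were no success, all $X_j$ would be at least $-\delta/10$. By Lemma 13, their sum is at most $CM^2E\sqrt K=o(N\delta)$. At least $4N/5$ of them would then be smaller than $\delta$, a contradiction. ∎

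## 6. Counting jumps

A *window* is a disk of radius $10\rho$. Consider the frames whose origins lie on a grid of mesh $1/\lambda$ within $5\rho$ of its center, and whose directions are multiples of $2\pi/\lceil\lambda\rceil$. The window is *good* if it is regular and Proposition 14 holds in all these frames. A window is good w.o.p.

We now locate many traps that a stable function must cross. The method is to touch its level sets with disks and bound the overlap of the contacts, as in the measure estimate of Savin (2007).

**Proposition 15.** For every stable function $g$, the number $n_*$ of tied nodes in a good window is at least $c\lambda\rho^2/K^4$.

*Proof.* Let $x$ range over the concentric disk of radius $\rho$. Let $t(x)$ be the minimum of $g$ within distance $\rho$ of $x$, and put $U_x=\{g>t(x)\}$. Let $v(x)$ be a nearest node to $x$ outside $U_x$, and write its distance from $x$ as $\rho-r(x)$.

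If some $r(x)\ge\rho/2$, Lemma 9(3) gives $c\lambda\rho^2$ nodes with $g=t(x)$, and we are done. Assume that $r(x)<\rho/2$ for all $x$.

Choose the frame from our family whose $z$-axis is closest to the direction from $x$ to $v(x)$, with $v(x)=(0,3)+o(1)$. The open disk about $x$ with $v(x)$ on its boundary lies in $U_x$. Its radius is at least $\ell^2/2$, so it contains $F$.

The post heights of $U_x$, with cap $H$, satisfy $p\ge0$ and $p(0)\le4$. Lemma 11 on $[-|y|,|y|]$ gives
$$0\le p(y)\le CM\qquad\text{for }L\le|y|\le20L.\tag{9}$$
Let $\mathcal T(x)$ be the tube $[-4L,4L]\times[-K,K]$ in this frame.

*Each tube has at least $c\lambda L$ tied nodes.* Take $a$ from Proposition 14. Let $t^*$ be the minimum of $g$ on $P=[-L,L]\times[0,a]$. Since $v(x)\in P$, we have $t^*\le t(x)$. The stable set $\{g\ge t^*\}$ contains $F\cup P$, and hence the box $[-4L,4L]\times[0,a+G/4]$.

The stable set $\{g>t^*\}$ contains $F$ but misses a node of $P$. By Lemma 11, its post heights are at most $a+CM$ throughout $[2L,3L]$ or throughout $[-3L,-2L]$. Each of these posts is stopped by a node outside the set, which has $\lambda$ neighbors outside the set. All these neighbors lie in the box, so they have $g=t^*$. This proves the claim.

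*Tubes have limited overlap.* For every point $w$ and every $r\ge K$,
$$\operatorname{area}\{x:\ w\in\mathcal T(x),\ r(x)\le r\}\le CK^3Lr.\tag{10}$$
Indeed, suppose that $w\in\mathcal T(x)\cap\mathcal T(x')$ and $t(x)\le t(x')$. By (9), there are two nodes outside $U_x$ at $(\pm20L+O(1),O(M))$ in the frame of $x$. They are also outside $U_{x'}$, so they have positive height in the frame of $x'$.

In that frame, $w$ has height at most $K$. Since the two nodes lie on opposite sides of $w$, the sine of the angle between the frames is at most $CK/L$.

Seen from $w$, all the centers in (10) therefore lie in a double sector of angle $CK/L$. Their distances from $w$ lie in an interval of length $Cr$ near or below $\rho$. The area is at most $C\rho(K/L)r$, which is (10).

*Shallow contacts.* Count pairs consisting of a center and a tied node in its tube. The first claim and (10) give
$$\operatorname{area}\{x:r(x)\le K\}\le CK^4n_*/\lambda.$$

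*Deep contacts.* Fix $r$ with $K\le r\le\rho/2$. Let $\Gamma_t$ be the set of unit cells containing a node $w$, within $3\rho$ of the center of the window, such that:

- $g(w)\le t$;
- $w$ has a neighbor in $\{g>t\}$;
- $g\ge t$ within distance $r/2$ of $w$.

By Lemma 9(3), each such cell has $c\lambda r^2$ nodes with $g=t$ within distance $r$. By Lemma 9(2), each node is within distance $r$ of at most $Cr$ cells of $\Gamma_t$. Different values of $t$ involve different nodes, so
$$\sum_t|\Gamma_t|\le Cn_*/(\lambda r).$$

Now let $r<r(x)\le2r$. For $y\in[2L,3L]$, consider the node that stops the post of $U_x$ at $y$. It has a neighbor in $U_x$ below it. By (9), its distance from $x$ is at most $\rho-r+CM\le\rho-r/2$. Hence $\mathcal T(x)$ contains the centers of $cL$ cells of $\Gamma_{t(x)}$. Counting pairs with (10) gives
$$\operatorname{area}\{x:r<r(x)\le2r\}\le CK^3n_*/\lambda.$$

Summing over the $O(\log\lambda)$ dyadic values of $r$ gives $\pi\rho^2\le CK^4n_*/\lambda$. ∎

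**Theorem 16.** Under the assumptions of Theorem 2, with probability tending to one, every order satisfies
$$\sum_v|\beta_v|\ge c\big(nL/K^8+\lambda^2\Lambda\big).$$

*Proof.* If $\Lambda\ge20\rho$, choose $c\Lambda^2/\rho^2$ disjoint windows. With high probability, at least half of them are good. Lemma 8 and Proposition 15 give
$$\sum_v|\beta_v|\ge c\mu n/K^4=cnL/K^8.$$

If $\Lambda\le\lambda$, we use the standard bisection argument (Díaz et al., 2001). Tile the torus with squares of side between $1/5$ and $1/4$. W.o.p. each has between $c\lambda$ and $C\lambda$ nodes. Some initial segment $S$ of the order holds a strict majority in half of the squares, rounded down. By isoperimetry on the discrete torus, $c\Lambda$ pairs of adjacent squares are of opposite kinds. Thus
$$c\lambda^2\Lambda\le\operatorname{cut}(S)=-\sum_{v\in S}\beta_v\le\sum_v|\beta_v|.$$

For $\Lambda<20\rho$ the second term of the statement dominates, and for $\Lambda>\lambda$ the first does. All cases are covered. ∎

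*Proof of the lower bounds in Theorems 2 and 3.* Let $\mathcal C$ be sufficient for $q=\frac12-\gamma$, with $\gamma\ge0$. Order the nodes by listing $\mathcal C$ and then following a crusade. Outside $\mathcal C$ we have $\beta_v\ge-2\gamma\deg v$. Since $\sum_v\beta_v=0$,
$$\sum_v|\beta_v|\le2\sum_{v\in\mathcal C}\deg v+4\gamma\sum_v\deg v\le8\lambda|\mathcal C|+2n/\lambda+C\gamma\lambda n.$$
Here we used that, with high probability, the degrees exceeding $4\lambda$ sum to at most $n/\lambda$.

Now $K^8$ has order $(\log d)^{640}$, and $\lambda\Lambda$ has order $\sqrt{nd}$. Theorem 16 with $\gamma=0$ gives Theorem 2. For $\gamma\le d^{-2/3}(\log d)^{-641}$ the last term is negligible. Since $m_q$ is nondecreasing in $q$, this gives Theorem 3(1). ∎

**Remark 17.** A controller may instead pay to lower individual thresholds, at unit cost per neighbor (Como et al., 2026). For $q=1/2$, the optimal cost is one quarter of the minimum imbalance. By Theorems 2 and 16 and the last display, this cost is $d\,(nd^{-2/3}+\sqrt{nd})$ up to powers of $\log d$, under the assumptions of Theorem 2.

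## 7. Conclusion

On a planar random geometric graph of large mean degree, two mechanisms set the resilience of consensus. Bottlenecks account for $\sqrt{nd}$ controlled players, and the pinning of fronts by density fluctuations accounts for $nd^{-2/3}$. Full knowledge of the graph cannot reduce either term by more than a power of $\log d$.

We have not optimized the logarithmic factors, and we expect that they can be removed. The proof is restricted to two dimensions. In dimension three and higher, the heuristic of Section 1 and the parity bound suggest a fraction $d^{-1+o(1)}$ of the players when $n$ is large compared with $d$. This remains open.
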